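\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ep}{\epsilon}
\newcommand{\La}{\Lambda}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Locked switches and the number of clusters generated by random incompatibilities on three or more loci}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fitness landscape on $n$ diallelic loci in which about $cn$ random pairs of alleles and about $\al n$ random $k$-tuples of alleles are lethal, for fixed $k\ge3$ and $0\le c<1$. Pitman showed that the pairs alone leave $2^\Psi$ clusters of viable genotypes in the limit, with $\Psi$ Poisson. We show that this law persists for small $\al$, but that the landscape breaks into exponentially many clusters before it disappears. If $\al$ lies a sufficiently small fixed distance $\delta$ below the viability threshold, then with probability tending to one there are $e^{\Omega(\delta n)}$ clusters, at mutual distance $\Omega(\delta n)$, each with $\Omega(n)$ frozen loci. The case $c=0$ gives this conclusion for random $k$-SAT, on an interval of densities just below the satisfiability threshold, for every $k\ge3$ and in particular for random 3-SAT.
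\end{abstract}

\section{Introduction}

A haploid genotype on $n$ diallelic loci is a vertex of the cube $\{0,1\}^n$. An {\em incompatibility of order $j$} is a set of $j$ alleles, on distinct loci, that is lethal when all of them are present. A genotype is {\em viable} if it contains no incompatibility from a given list. The viable genotypes fall into {\em clusters}, the connected components under single locus mutations. A locus is {\em frozen} in a cluster if it carries the same allele throughout the cluster. The distance between two clusters is the least Hamming distance between their members.

In the theory of fitness landscapes the clusters are the regions within which a population can drift, so their number measures how far the incompatibilities divide the genotype space; see \cite{Gav,GPG}. In logical terms, loci are variables and alleles are literals, and the incompatibility $\{x_1,\dots,x_j\}$ is the $j$-clause $\overline{x}_1\vee\dots\vee\overline{x}_j$. The list is then a formula $F$ whose solutions are the viable genotypes.

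Fix $k\ge3$ and $0\le c<1$. Independently, let each allele pair on distinct loci be incompatible with probability $c/(2n)$, and each set of $k$ alleles on distinct loci with probability $\al n/(2^k\binom nk)$. Write $N_n$ for the number of clusters, and a.a.s.\ for ``with probability tending to one as $n\to\infty$''. For $\al=0$, Pitman \cite{Pit} proved that $N_n$ converges weakly to $2^\Psi$, where $\Psi$ is Poisson with mean $-\frac12(\ln(1-c)+c)$. Thus pairs alone give a bounded number of clusters at every fixed density below their threshold $c=1$. Our main result is that incompatibilities of any higher order behave differently.

\begin{thm}\label{thm:main}
Fix $k\ge3$ and $0\le c<1$. There is a sequence $\al_n^*$, bounded away from $0$ and $\infty$ for large $n$, such that for each $\ep>0$ viable genotypes a.a.s.\ exist if $\al\le\al_n^*-\ep$ and a.a.s.\ do not if $\al\ge\al_n^*+\ep$. There are also constants $\delta_0,\gamma>0$, depending only on $k$ and $c$, for which the following hold.
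\begin{itemize}
\item[(i)] If $\al$ is fixed and $c+\binom k2\al<1$, then $N_n$ converges weakly to $2^\Psi$.
\item[(ii)] If $\al_n^*-\al\to\delta\in(0,\delta_0)$, then a.a.s.\ there is a family of at least $e^{\gamma\delta n}$ clusters, any two at distance at least $\gamma\delta n$, and each with at least $\gamma n$ frozen loci.
\end{itemize}
\end{thm}

The substance is in part (ii). For $c=0$ the model is random $k$-SAT, whose threshold sequence has a limit $\al_k\in(0,\infty)$. This was proved for large $k$ by Ding, Sly and Sun \cite{DSS} and for every $k\ge3$ by Carenini \cite{Car}, with another proof in \cite{OA1}. We use it only to state the following consequence with fixed densities.

\begin{cor}
For every $k\ge3$ there are $\delta_0,\gamma>0$ such that, for each fixed $\al\in(\al_k-\delta_0,\al_k)$, the solutions of random $k$-SAT at density $\al$ a.a.s.\ form at least $e^{\gamma(\al_k-\al)n}$ clusters that have $\gamma n$ or more frozen variables each and are at mutual distance at least $\gamma(\al_k-\al)n$.
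\end{cor}

Exponentially many separated clusters were predicted for 3-SAT by Biroli, Monasson and Weigt \cite{BMW}, using the replica method, and by M\'ezard, Parisi and Zecchina \cite{MPZ}, using the cavity method. The rigorous results require longer clauses. M\'ezard, Mora and Zecchina \cite{MMZ} and Achlioptas and Ricci-Tersenghi \cite{ART} obtained clustering for $k\ge8$, and \cite{ART} obtained frozen variables for $k\ge9$. For large $k$, Achlioptas and Coja-Oghlan \cite{ACO} showed that the solutions shatter above density $(1+o_k(1))2^k\ln k/k$, and Wang, Yin, Yu and Zhang \cite{WYYZ} recently connected almost all solutions up to the asymptotic reconstruction threshold. As far as we know, the solution space of random 3-SAT had not been proved to be disconnected at any density below its threshold.

The earlier proofs of clustering rest on first and second moment calculations, which lose too much at small $k$. We make no such calculation for the clusters and never need the value of the threshold. The price is that $\delta_0$ is very small, and that our clusters are not shown to contain the typical viable genotypes.

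\section{The switches}

In Pitman's landscape the clusters come from short cycles of implications, the splitting pairs. Here they come from small trees of clauses, which we call switches. A switch offers several ways of being satisfied. Committing it to one of them puts an extra burden on the rest of the genotype. Near the threshold, a small linear number of commitments brings the rest of the genotype to the edge of inviability, where many loci freeze, and those frozen loci can in turn prevent the switches from moving. The difficulty is that {\em every} committed switch must be locked, although each has a fixed chance of not being so. Lemma~\ref{lem:exchange} overcomes this.

We begin with some conventions. A {\em random $j$-clause} is a disjunction of $j$ independent uniform literals. Except in the proof of part (i), we let $F$ consist of $cn+o(n)$ random 2-clauses and $\al n+o(n)$ random $k$-clauses, all independent, where the two numbers are deterministic. With probability bounded away from zero no clause repeats a locus and no two clauses coincide. Given this event, $F$ is the formula of the introduction conditioned on its numbers of clauses. So statements that hold a.a.s.\ for all such choices of the numbers carry over to that formula.

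Suppose the loci are divided into two sets $V$ and $W$. We identify a clause on $V$ with the set of points of $\{0,1\}^V$ that satisfy it. A {\em short clause} is a $(k-1)$-clause on $V$, and a {\em bundle of size $D$} is a conjunction of $D$ short clauses. A random bundle has independent random clauses.

For nonempty $S\subset\{0,1\}^V$, let $b(S)$ be the fraction of the $2|V|$ literals that are false throughout $S$. A random $j$-clause on $V$ is disjoint from $S$ with probability $b(S)^j$. Let $\be\in(0,1/4)$ be a constant, to be chosen later. We call $S$ {\em rigid} if it is nonempty and $b(S)^{k-1}\ge\be$. Every nonempty subset of a rigid set is rigid. A random bundle of size at least $D$ meets a given rigid set with probability at most
$$\theta_D=(1-\be)^D .$$

A {\em $D$-switch} is a set of $k$-clauses built as follows. Start with a clause $z_1\vee\dots\vee z_k$ on distinct loci of $W$, and call its literals leaves. Fifteen times, take a leaf $z$ and add a clause $\overline z\vee z'_1\vee\dots\vee z'_{k-1}$ with new loci of $W$, whose literals $z_i'$ replace $z$ as leaves. There are now $s=16k-30\ge18$ leaves $y_1,\dots,y_s$. For each $i$ take a bundle $A_i$, and add the clause $\overline y_i\vee C$ for each short clause $C$ of $A_i$. We require that the loci of $W$ used by the switch occur in no other clause of $F$.

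The bundles $A_i$ are the {\em sides} of the switch. Sides $9$ and $18$ have size $D+1$ and are called {\em heavy}. The others have size $D$ and are called {\em light}. Sides $1,\dots,9$ form one {\em half} of the switch and sides $10,\dots,18$ the other; any further sides belong to neither half.

In a solution of the switch some leaf is true, and a true leaf $y_i$ forces $A_i$. Conversely, a point of $A_i$ extends to a solution in which $y_i$ is true: make true exactly the literals on the path to $y_i$. So the switch restricts the loci of $V$ to the set $A_1\cup\dots\cup A_s$. We say that a switch is {\em locked at side $i$} in a cluster if $y_i$ is its only true leaf in every genotype of the cluster.

\begin{lem}\label{lem:lock}
Consider a collection of switches in $F$. Let $S\subset\{0,1\}^V$ be the set of restrictions to $V$ of the solutions of $F$ with these switches deleted. Select one side in some of the switches, and let $\Phi$ be the set of points of $S$ that lie in every selected side and in at least one side of every switch. Suppose that $\Phi\neq\emptyset$, and that in each switch with a selected side all the other sides are disjoint from $\Phi$. Then there is a cluster whose genotypes all restrict to points of $\Phi$, and in which each switch with a selected side is locked at that side.
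\end{lem}

\begin{proof}
Let $U$ be the set of viable genotypes in which the leaves of all selected sides are true. Its restriction to $V$ is $\Phi$, so it is nonempty. In a genotype of $U$, a switch with a selected side has no other true leaf, since its other sides miss $\Phi$. A mutation of the selected leaf would leave no true leaf and is therefore lethal. Hence $U$ is a union of clusters, and any one of them will do.
\end{proof}

\section{The number of clusters}

\subsection{Two results for arbitrary landscapes}

In this subsection $S$ is any subset of $\{0,1\}^V$. It may be random, provided it is independent of the clauses that we add to it. The first lemma produces rigid subsets of $S$ when $(2k-2)$-clauses destroy $S$ at a rate comparable to that of short clauses.

\begin{lem}\label{lem:rigid}
Let $C_1,\dots,C_r$ be independent random short clauses and let $Y\le r/4$ be a positive integer. Let $\cE$ be the event that none of the sets $S\cap\bigcap_{i\in I}C_i$, $I\subset[r]$, is rigid. Then
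\begin{align*}
P(\cE)\le{}& P(\text{some point of $S$ satisfies $Y$ random $(2k-2)$-clauses})\\
&+P(\text{no point of $S$ satisfies $\lfloor3\be Y\rfloor$ random short clauses})+o(1),
\end{align*}
where the last term tends to zero as $Y\to\infty$, uniformly in $S$.
\end{lem}

\begin{proof}
Let $S_{x,y}$ be the intersection of $S$ with $x$ of the clauses and with $y$ unions $C_i\cup C_{i'}$, all $x+2y$ indices being distinct. Since $\cE$ is symmetric in the clauses,
$$\phi(x,y)=P(\cE,\ S_{x,y}\ne\emptyset)$$
does not depend on which indices are used. On $\cE$ the set $S_{x,y}$ is not rigid. Otherwise we could take one of its points, keep from each union a clause containing that point, and obtain a rigid intersection.

For $x+y<Y$ at least $r/2$ clauses are unused. Let $Z$ be the fraction of them that are disjoint from $S_{x,y}$. By symmetry,
\begin{align*}
\phi(x,y)-\phi(x+1,y)&=E[Z;\ \cE,\ S_{x,y}\ne\emptyset],\\
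\phi(x,y)-\phi(x,y+1)&\le E[Z^2;\ \cE,\ S_{x,y}\ne\emptyset].
\end{align*}
By Hoeffding's inequality, the probability that $S_{x,y}$ is nonempty and not rigid while $Z>2\be$ is at most $e^{-\be^2r}$. Therefore
$$\phi(x,y+1)\ge(1-2\be)\phi(x,y)+2\be\,\phi(x+1,y)-e^{-\be^2r}.$$
Iteration gives $\phi(0,Y)\ge E\phi(B,0)-Ye^{-\be^2r}$, with $B$ binomial with parameters $Y$ and $2\be$. Finally, $\phi(x,0)\ge P(\cE)-P(S_{x,0}=\emptyset)$ and $P(B>3\be Y)\to0$.
\end{proof}

Lemma~\ref{lem:rigid} assumes that we may impose whichever of the clauses we like. We now show that switches can supply this freedom, even though a side may be imposed only when the other sides of its switch are blocked.

Fix an integer $M$ and a list of switches with independent random sides. In each switch declare one half {\em eligible}. Consider the first $j$ switches, together with $u$ {\em compulsory} and $r$ {\em optional} random short clauses, all independent. A {\em selection} consists of a subset of the optional clauses and at most one eligible side from each of the $j$ switches. Its {\em fiber} is the set of points of $S$ that satisfy the compulsory clauses, the selected clauses, the selected sides, and at least one side of each of the $j$ switches. A selection is {\em good} if
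\begin{itemize}
\item its fiber is rigid;
\item in each switch with a selected side, all other sides are disjoint from the fiber;
\item the compulsory clauses, the selected optional clauses and the clauses of the selected sides number at least $M$ in all.
\end{itemize}
Let $q(j,u,r)$ be the probability that there is no good selection, and put $q(j,u,r)=1$ for $r<0$. This is nonincreasing in $r$.

Set $\eta_D=672\,sD^2\theta_D$, which tends to zero as $D\to\infty$. When $\eta_D\le1/16$, let $X_D$ be an integer random variable, at most $1$, with
$$P(X_D=1)=\tfrac14,\qquad P(X_D\le-t)=\eta_D/t^2\quad(t=1,2,\dots).$$
Then $EX_D\ge\frac14-2\eta_D\ge\frac18$. The next lemma says that a switch is worth at least $D$ compulsory clauses and $X_D$ optional ones.

\begin{lem}\label{lem:exchange}
If the $j$th switch is a $D$-switch with $\eta_D\le1/16$, then for all $u,r\ge0$,
$$q(j,u,r)\le E\,q(j-1,u+D,r+X_D).$$
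\end{lem}

\begin{proof}
Regard the optional clauses as an infinite sequence. Let $\cF_a$ be generated by $S$, the first $j-1$ switches, the $u$ compulsory clauses and the first $a$ optional clauses. For a bundle $A$, let $R(A)$ be the least $a\ge0$ for which these objects admit a good selection once the clauses of $A$ are also made compulsory. Put $R(A)=\infty$ if there is no such $a$. Otherwise let $\Phi(A)$ be the fiber of the first good selection, in some fixed order, for $a=R(A)$. The event $\{R(A)=a\}$, and $\Phi(A)$ on that event, are determined by $A$ and $\cF_a$. For an independent random bundle $A$ of size $D$,
$$P(R(A)>a)=q(j-1,u+D,a)=:\bar q(a).$$

There are two ways to obtain a good selection for all $j$ switches and the first $r$ optional clauses.
\begin{itemize}
\item[(a)] Suppose that $A$ is an eligible side of the $j$th switch, that $R(A)\le r$, and that no other side of this switch meets $\Phi(A)$. Add $A$ to the selection defining $\Phi(A)$. The fiber is still $\Phi(A)$.
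\item[(b)] Suppose that $A$ consists of optional clauses with indices in $(a,r]$, that $R(A)\le a$, and that some side of the $j$th switch meets $\Phi(A)$. Add the clauses of $A$ to the selection, and select no side of this switch. The fiber is a nonempty subset of $\Phi(A)$, so all three requirements still hold.
\end{itemize}
The event that defeats (a) is thus the one that (b) needs. If it is rare then (a) will usually work, and if it is common then (b) will work after a few attempts. This is the balance familiar from Kac's formula for return times \cite{Kac}.

Call an eligible side $A$ of the $j$th switch {\em ready} if $R(A)\le r$. Call another side of that switch a {\em rival} of $A$ if it meets $\Phi(A)$. Given $\cF_r$, let $p$ and $p'$ be the probabilities that a light and a heavy eligible side are ready, and put $\pi=1-p$. Then
\begin{equation}\label{eq:pi}
E\pi=\bar q(r),\qquad \bar q(r)-\bar q(r+1)\le E\min(\pi,p').
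\end{equation}
For the inequality, notice that a light bundle with $R=r+1$ has $R>r$, and becomes a heavy bundle with $R\le r$ when the $(r+1)$st optional clause is joined to it.

Suppose there is no good selection. By (a), every ready side has a rival. We distinguish three cases.

{\em Case 1: no eligible side is ready.} Given $\cF_r$, this has probability $\pi^8(1-p')\le\pi-\pi\max(p,p')$.

{\em Case 2: some ready side has a rival, and some light eligible side other than this rival is not ready.} Three distinct sides are involved, and they can be chosen in at most $72s$ ways. Given $\cF_r$, the probability is at most $72s\,\theta_D\,\pi\max(p,p')\le\frac12\pi\max(p,p')$.

Treating $p\ge1/2$ and $p<1/2$ separately shows that $\pi\max(p,p')\ge\frac12\min(\pi,p')$. By (\ref{eq:pi}), the first two cases together have probability at most
\begin{equation}\label{eq:first}
\bar q(r)-\tfrac14\big(\bar q(r)-\bar q(r+1)\big).
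\end{equation}

{\em Case 3: neither of the above.} Now at least seven light eligible sides are ready. Choose a rival for each, and join two of them if one is the chosen rival of the other. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable and has an independent set of size three. We thus have three light ready sides $A,A',A''$ such that $\Phi(A),\Phi(A'),\Phi(A'')$ all meet the union $\Gamma$ of the remaining $s-3$ sides. Name them so that $a=R(A)$ is the largest of the three values of $R$.

There are $3\binom83=168$ ways to choose the triple and its member $A$. Fix one of them, and define
\begin{align*}
g_a&=P\big(R(A)=a,\ \Phi(A)\cap\Gamma\ne\emptyset\mid\cF_a,\Gamma\big),\\
G_a&=P\big(R(A)\le a,\ \Phi(A)\cap\Gamma\ne\emptyset\mid\cF_a,\Gamma\big).
\end{align*}
The optional clauses with indices in $(a,r]$ contain $l=\lfloor(r-a)/D\rfloor$ disjoint bundles of size $D$. By (b), none of them has both $R\le a$ and a fiber meeting $\Gamma$. Given $\cF_a$ and $\Gamma$, these bundles and $A,A',A''$ are independent and identically distributed. So the contribution of this triple and this $a$ is at most $E[g_aG_a^2(1-G_a)^l]$. For $0\le G\le1$,
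$$G^2(1-G)^l\le\frac4{(l+2)^2}\le\frac{4D^2}{(r-a+1)^2}.$$
Also $Eg_a\le s\,\theta_D\big(\bar q(a-1)-\bar q(a)\big)$, because $\Phi(A)$ is rigid and $\Gamma$ is independent of $A$ and $\cF_a$. With $t=r-a+1$, the probability of Case 3 is therefore at most
\begin{equation}\label{eq:second}
\sum_{t\ge1}\frac{\eta_D}{t^2}\big(\bar q(r-t)-\bar q(r-t+1)\big).
\end{equation}
The sum of (\ref{eq:first}) and (\ref{eq:second}) is $E\,\bar q(r+X_D)$.
\end{proof}

\begin{cor}\label{cor:walk}
Let $\eta_D\le1/16$ and $\ep>0$. There are integers $m'$ and $D'$ such that, for a list of $m$ $D$-switches followed by $m'$ $D'$-switches,
$$q(m+m',0,0)\le\ep+q\big(0,\,mD+m'D',\,\lfloor m/10\rfloor\big)$$
for all large $m$, uniformly in $S$, $M$ and the choice of eligible halves.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:exchange} to the switches from last to first. The number of optional clauses follows a random walk from $0$, with $m'$ steps distributed as $X_{D'}$ and then $m$ steps distributed as $X_D$. It suffices that, with probability at least $1-\ep$, the walk is never negative and ends above $m/10$.

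Since $EX_D\ge1/8$, the strong law gives an $r_0$ such that the last $m$ steps achieve this with probability at least $1-\ep/3$ from any starting point at least $r_0$, for all large $m$. Choose $m'$ so that, with probability at least $1-\ep/3$, at least $r_0$ of the first $m'$ steps equal $1$. Then choose $D'$ with $\eta_{D'}\le1/16$ and $m'\eta_{D'}\le\ep/3$, which bounds the chance that one of these steps is negative.
\end{proof}

\subsection{The lifetime of a landscape}

To apply Lemma~\ref{lem:rigid} we must compare the effects of clauses of different lengths on our random landscape. We measure each effect by the change in the number of random $k$-clauses that the landscape can withstand. The comparison of unit clauses with $k$-clauses goes back to Friedgut \cite{Fri}. The same capped lifetime is used in recent work on the satisfiability threshold \cite{OA1}, and for plain $k$-SAT its variance is known to be linear \cite{OA2}. We need a weaker estimate for a wider class of formulae, which we now prove.

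A {\em constraint of arity $d$} is an increasing Boolean function applied to $d$ independent uniform literals, which fill its {\em slots}. It is {\em tolerant} if it holds whenever at most one of its literals is false. A {\em system} $\La$ on $\nu\le n$ loci is a fixed finite list of independent constraints, made up of $u$ unit clauses, $v$ 2-clauses called {\em pairs}, and further tolerant constraints. Let $w$ be the sum of the cubes of the arities of these further constraints. With $c_1=(1+c)/2$ and $\ep_0=(1-c_1)/5$, define the {\em excess}
$$x(\La)=u+(n-\nu)+(v-c_1n)_++(w-\ep_0n)_+ .$$
We call $\La$ {\em sparse} if its excess is zero.

Let $T=2^kn$, let $C_1,\dots,C_T$ be independent random $k$-clauses on the $\nu$ loci, and let $F_t$ be $\La$ together with $C_1,\dots,C_t$. The {\em lifetime} $\tau=\tau(\La)$ is the number of $t\in\{0,\dots,T-1\}$ for which $F_t$ is satisfiable. For $t<\tau$ let $b_t$ be the fraction of literals that are false in all solutions of $F_t$. Adding a random $j$-clause to $\La$ lowers $E\tau$ by exactly
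$$P_j(\La)=E\sum_{t<\tau}b_t^{\,j}.$$
Given $F_t$ with $t<\tau$, the next clause destroys satisfiability with probability $b_t^k$. Hence
\begin{equation}\label{eq:Pk}
P_k(\La)=P(F_0\text{ is satisfiable and }F_T\text{ is not})\le1 .
\end{equation}

\begin{lem}\label{lem:life}
There is a constant $K=K(k,c)\ge1$ such that the following hold for all large $n$.
\begin{itemize}
\item[(i)] Every system has $P_1(\La)\le K(1+x(\La))$. In particular, adding $d$ unit clauses, or a tolerant constraint of arity $d$, to a sparse system lowers $E\tau$ by at most $Kd^2$.
\item[(ii)] Uniformly over sparse systems, $\operatorname{Var}\tau=O(n^{2-1/k})$.
\end{itemize}
\end{lem}

\begin{proof}
Implied constants depend only on $k$ and $c$. For (i), let $L\ge1$ be a constant to be chosen, and let $\Theta\le T$ be the supremum of $P_1(\La)/(L+x(\La))$ over all systems. If $x=x(\La)\ge\ep_0n$, then $P_1(\La)\le T=O(x)$. So assume $x<\ep_0n$.

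Fix a literal $\ell$. By symmetry, $P_1(\La)$ is the expected number of $t<T$ for which $F_t$ is satisfiable and $F_t\wedge\ell$ is not. Reveal which slots of $\La$ and of $C_1,\dots,C_T$ hold $\ell$ and which hold $\overline\ell$. With probability $O((1+x)/n)$ the locus of $\ell$ appears in a unit clause, or twice in one constraint. This event contributes $O(1+x)$ to $P_1(\La)$.

Outside this event, delete the locus and every constraint containing it, and call the resulting formulae $F_t^-$. Form a list $H$ of clauses as follows. A pair containing $\overline\ell$ contributes its other literal as a unit clause. Each further constraint of $\La$ containing $\ell$ or $\overline\ell$ contributes all its other literals as unit clauses. Each $C_i$ containing $\overline\ell$ contributes the $(k-1)$-clause of its other literals. By tolerance, a solution of $F_t^-\wedge H$ extends to a solution of $F_t\wedge\ell$. So at each time being counted, $F_t^-$ is satisfiable and $F_t^-\wedge H$ is not.

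Say that $H$ has $M_1$ unit clauses and $M_2$ clauses of length $k-1$, with $M_1=M_2=0$ on the exceptional event. These are bounded by sums of independent terms, and
$$EM_1\le\frac{v+w}\nu\le\frac{c_1+3\ep_0}{1-\ep_0}<1,\qquad EM_1^2+EM_2^2=O(1).$$
Given what has been revealed, all remaining literals, including those of $H$, are independent and uniform on $\nu-1$ loci. Thus $F^-_t$ is the process of a system on $\nu-1$ loci, except that each deleted $C_i$ leaves an idle step. The idle steps add $O(1)$ to the expected count.

Add the clauses of $H$ to this system one at a time, counting those of length $k-1$ among the further constraints. Every system encountered has excess at most $x+Z$, where $Z=1+M_1+k^3M_2$. Since $k\ge3$, we have $b^{k-1}\le\xi b+b^k/\xi$ for all $b\in[0,1]$ and $\xi\in(0,1)$. By (\ref{eq:Pk}), this gives $P_{k-1}\le\xi P_1+1/\xi$ for every system. Consequently
$$P_1(\La)\le O(1+x)+EM_2/\xi+\Theta\,E\big[(M_1+\xi M_2)(L+x+Z)\big].$$
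Choose constants $\xi>0$ and $\rho<1$ with $E(M_1+\xi M_2)\le\rho$, and then $L$ with $E[(M_1+\xi M_2)Z]\le(1-\rho)L/2$. Dividing by $L+x$ and taking the supremum gives $\Theta\le O(1)+\frac{1+\rho}2\Theta$, so $\Theta=O(1)$. The second sentence of (i) follows by adding unit clauses one at a time, since a tolerant constraint holds when all its literals are true.

For (ii) we use the Efron--Stein inequality \cite[Section 3.1]{BLM}. It says that a function $\tau$ of independent inputs has variance at most $\sum_iE(\tau-\tau_i)^2$, whenever $\tau_i$ does not depend on the $i$th input. Our inputs are the literals in the slots of $\La$ and of $C_1,\dots,C_T$.

Consider the literal $\ell$ in one slot of a constraint of arity $d$. Let $\tau^1$ and $\tau^0$ be the lifetimes when this slot is set to true and to false, so that $\tau^0\le\tau\le\tau^1$. Let $b_t$ now refer to the process with the slot set to true. We have
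$$(\tau^1-\tau)^2\le2\sum_t(\tau^1-t)\,1\{\tau\le t<\tau^1\}.$$
If $\tau\le t<\tau^1$, then $\tau^0\le t<\tau^1$ and $\ell$ is one of the literals counted by $b_t$. Condition on all the other literals that have arrived by time $t$, and suppose $\tau^0\le t<\tau^1$. The condition on $\ell$ has probability $b_t$. Independently of $\ell$, each later clause ends the process with probability at least $b_t^k$, so $\tau^1-t$ has mean at most $\min(T,b_t^{-k})$. Since $b_t\min(T,b_t^{-k})\le T^{1-1/k}$,
$$E(\tau^1-\tau)^2\le2T^{1-1/k}E(\tau^1-\tau^0).$$
By tolerance, the constraint with its slot set to false follows from $d-1$ unit clauses. Comparing with the process from which the constraint is deleted, part (i) gives $E(\tau^1-\tau^0)\le Kd^2+1$, where the $1$ allows for an idle step. The sum over all slots is $O(T^{1-1/k}(v+w+T))=O(n^{2-1/k})$.
\end{proof}

We record two consequences for sparse systems. First, a.a.s.
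\begin{equation}\label{eq:conc}
\tau=E\tau+o(n).
\end{equation}
By part (i) and Markov's inequality, the lifetime is a.a.s.\ still within $o(n)$ of the same value after at most $\ln n+1$ random unit clauses are added.

Second, $F_T$ has at most $2^n(1-2^{-k})^T\le(2/e)^n$ solutions in expectation. If $E\tau/n$ is bounded away from zero, then (\ref{eq:Pk}) and (\ref{eq:conc}) give $P_k=1-o(1)$. By the Cauchy--Schwarz inequality $P_k^2\le P_2P_{2k-2}$, and $P_j\le P_1\le K$ for all $j\ge1$. So, for large $n$,
\begin{equation}\label{eq:costs}
P_{k-1}\le K,\qquad\text{and}\qquad P_{2k-2}\ge\frac1{2K}\ \text{ if }E\tau=\Omega(n).
\end{equation}

\subsection{Proof of the theorem}

\noindent{\em Part (i).} We use the pure literal rule, as in \cite{BFU}. A literal $\ell$ of a formula is pure if $\overline\ell$ does not occur. Making $\ell$ true then sends each solution to an equal or adjacent solution, and sends adjacent solutions to equal or adjacent ones. So the number of clusters equals the number of components of the set of solutions with $\ell$ true, and it is unchanged when the clauses containing $\ell$ are deleted. Repeated deletion leaves the largest subformula without pure literals, the {\em core}. If the core of $F$ has no $k$-clause, it is also the core of the pairs alone. By Pitman's theorem it suffices to show that this happens a.a.s.

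Suppose that the core contains a $k$-clause $C$, and start a list with $C$. A {\em run} from a literal $\ell$ appends a core clause containing $\overline\ell$. Call each other locus of this clause a {\em repeat} if it already occurs in the list. If there is a repeat the run stops, and otherwise it continues from one of the new literals. Make a run from a literal of $C$. If it ends with only one repeat, then since $k\ge3$ some locus of $C$ still occurs in no other listed clause, and we make a second run from its literal in $C$. Either way we obtain a list of distinct clauses with at least two repeats.

The expected number of choices for $C$ is $O(n)$. Each step without a repeat multiplies the expected count by at most $\rho=c+\binom k2\al<1$. In a list with $j$ such steps, a step with at least $i$ repeats multiplies it by $O(((j+1)/n)^i)$, and there are $j+1$ ways to divide the steps between the runs. The expected number of lists is thus $O\big(n^{-1}\sum_j(j+1)^3\rho^j\big)=o(1)$, which proves part (i).

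\medskip
\noindent{\em The threshold.} Let $\al_n^*=E\tau/n$ for the system of $\lfloor cn\rfloor$ pairs on $n$ loci. The expected number of solutions shows that $\al_n^*\le2^k\ln2+o(1)$, so the cap $T$ plays no role. Changing the number of pairs by $o(n)$ changes $E\tau$ by $o(n)$. Hence (\ref{eq:conc}) shows that $\al^*_n$ is a sharp threshold. By part (i), $\liminf\al_n^*\ge(1-c)/\binom k2$.

\medskip
We turn to part (ii). With $K$ from Lemma~\ref{lem:life}, put
$$\be=\frac1{24K^2},\qquad\kappa=\frac1{200K},$$
and fix $D\ge10$ with $\eta_D\le1/16$. The constant $\delta_0$ will be chosen last, smaller than $1/10$ and than $\frac12\liminf\al_n^*$.

\medskip
\noindent{\em Step 1: finding switches.} Let $W$ consist of $\lfloor\omega n\rfloor$ fixed loci, for a small constant $\omega=\omega(k,c)$, and let $V$ be the rest. A clause is {\em inner} if all its loci are in $V$. The other clauses and the loci of $W$ form a bipartite incidence multigraph. The {\em ports} of one of its components are the slots of its clauses that hold literals of $V$.

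The exploration of a component is dominated by a branching process with offspring mean $O(\omega)$ and exponential tails. The standard first and second moment counts of components in a subcritical random hypergraph (see \cite{SS}) therefore give the following a.a.s., if $\omega$ is small enough, for all densities of $k$-clauses between $\frac14\liminf\al_n^*$ and $2^k$.
\begin{itemize}
\item Each component has at most one cycle. The components with a cycle have $O(1)$ ports in expectation, and hence at most $\ln n$ ports in all.
\item The sum over components of the cube of the number of ports is $O(\omega n)$, and hence at most $\ep_0|V|/2$.
\item For each fixed $D'$, at least $\zeta_{D'}n$ components are $D'$-switches, where $\zeta_{D'}>0$ depends only on $k$, $c$ and $D'$.
\end{itemize}
We also require $\omega\le1/10$ and $(1-\omega)^k>2/3$.

Condition on the {\em skeleton} of $F$, meaning the set of slots that hold literals of $W$, together with those literals. The other slots then hold independent uniform literals of $V$. Each component imposes an increasing Boolean constraint on its ports, namely that its loci of $W$ can be set so as to satisfy its clauses.

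If the component is a tree, this constraint is tolerant. To see this, attach the ports as leaves and root the tree at the false port, or at any locus if there is none. Every clause has a child, and we use that child to satisfy it. If the component has one cycle, orient the cycle and direct all other edges away from it. The same argument shows that the constraint holds when all ports are true.

Let $\La_0$ be the system on $V$ whose pairs are the inner 2-clauses and whose further constraints come from the tree components. From now on we use the previous subsection with $|V|$ in place of $n$. A.a.s.\ $\La_0$ is sparse. Let $t_0=(1-\omega)^k\al n+o(n)$ be the number of inner $k$-clauses. The restrictions to $V$ of the viable genotypes are the solutions of the process of $\La_0$ at time $t_0$ that also satisfy the components with a cycle. By the remark after (\ref{eq:conc}), those components a.a.s.\ change each lifetime below by only $o(n)$. Expected lifetimes are henceforth conditional on the skeleton.

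\medskip
\noindent{\em Step 2: the remaining lifetime.} We claim that a.a.s.\ the skeleton satisfies
\begin{equation}\label{eq:slack}
\delta n/4\le E\tau(\La_0)-t_0\le\big(3\delta+K(2\delta)^{1/3}\big)n .
\end{equation}
If $\lfloor3\delta n/4\rfloor$ random $k$-clauses are added to $F$, it a.a.s.\ stays satisfiable, and at least $\delta n/2$ of the new clauses are inner. With (\ref{eq:conc}), this gives the lower bound.

If instead $\lfloor2\delta n\rfloor$ clauses are added, the formula is a.a.s.\ unsatisfiable. Let $\La'$ be the system that Step 1 associates with this larger formula. Then a.a.s.\ $E\tau(\La')\le t_0+3\delta n$. Now $\La'$ arises from a sublist of $\La_0$ by adding the tree components that contain a new clause. There are at most $2\delta n$ of these, and their arities satisfy $\sum d^3\le n$. H\"older's inequality gives $\sum d^2\le(2\delta)^{1/3}n$, and Lemma~\ref{lem:life}(i) gives the upper bound.

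\medskip
\noindent{\em Step 3: choosing the number of switches.} Fix a skeleton with the properties above. Form $\La_j$ from $\La_0$ by removing $j$ of its $D$-switches and adding $jD$ random short clauses as further constraints. A light side of a switch implies the constraint of that switch. Together with (\ref{eq:costs}), this shows that
$$0\le E\tau(\La_j)-E\tau(\La_{j+1})\le KD$$
as long as the systems are sparse. Let $m$ be the least $j$ with $E\tau(\La_j)-t_0\le\kappa j$. By (\ref{eq:slack}),
\begin{equation}\label{eq:m}
\frac{\delta n}{8KD}\le m=O(\delta^{1/3}n),\qquad E\tau(\La_m)=t_0+\kappa m+O(1).
\end{equation}
We choose $\delta_0$ so small that the upper bound on $m$ is less than $\zeta_Dn$, and less than $\ep_0|V|/(40k^3D)$. There are then enough switches, and all the systems in this step and the next are sparse.

\medskip
\noindent{\em Step 4: a good selection exists.} Let $\ep>0$ and take $m',D'$ from Corollary~\ref{cor:walk}. Besides the $m$ switches of Step 3, which we call the {\em main} switches, set aside $m'$ components that are $D'$-switches. Define $S$ as in Lemma~\ref{lem:lock} for these $m+m'$ switches. Given the skeleton, their sides are independent random bundles, independent of $S$. Take $M=mD$.

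Let $S'$ be the intersection of $S$ with $mD+m'D'$ random short clauses. Apart from the components with a cycle, $S'$ is the solution set at time $t_0$ of a system that differs from $\La_m$ by boundedly many constraints of bounded arity. Its expected lifetime is therefore $t_0+\kappa m+O(1)$.

Put $Y=\lceil m/50\rceil$. By (\ref{eq:costs}), adding $\lfloor3\be Y\rfloor$ short clauses lowers the expected lifetime by at most
$$3\be YK=\kappa m/2+O(1).$$
So by (\ref{eq:conc}) some point of $S'$ a.a.s.\ satisfies them. On the other hand, add $Y$ random $(2k-2)$-clauses one at a time. By (\ref{eq:costs}), each lowers the expected lifetime by at least $1/(2K)$, unless it has already fallen below $t_0/2$. Since $Y/(2K)\ge2\kappa m$, it ends $\Omega(n)$ below $t_0$. So a.a.s.\ no point of $S'$ satisfies these clauses.

Lemma~\ref{lem:rigid}, applied to $S'$ with $r=\lfloor m/10\rfloor$, now shows that
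$$q(0,mD+m'D',\lfloor m/10\rfloor)\to0.$$
By Corollary~\ref{cor:walk}, with probability at least $1-\ep-o(1)$ the switches admit a good selection with no compulsory or optional clauses. This holds for every choice of the eligible halves.

\medskip
\noindent{\em Step 5: counting clusters.} A good selection uses at least $mD$ clauses, so it selects a side in at least $(mD-O(1))/(D+1)\ge0.9m$ main switches. Its fiber is rigid, and so is constant on at least $2\be|V|\ge\be n$ loci. Call a cluster {\em locked} if it has at least $\be n$ frozen loci and at least $0.9m$ main switches are locked in it. By Lemma~\ref{lem:lock}, a good selection yields a locked cluster $\cC$ in which at least $0.9m$ main switches are locked at eligible sides.

As a function of $F$, choose a maximal family $\mathcal M$ of locked clusters at mutual distance greater than $m/20$. Then choose the eligible halves of the main switches by independent fair coins. If a good selection exists, its cluster $\cC$ is within distance $m/20$ of some $\cC'\in\mathcal M$. At least $0.8m$ main switches are locked in $\cC'$ and also locked at an eligible side in $\cC$. At most $m/20$ of them are locked at different sides in the two clusters. So at least $3m/4$ main switches are locked at eligible sides in $\cC'$.

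For a given $\cC'$, Hoeffding's inequality bounds the probability of this last event, over the coins, by $e^{-m/8}$. Therefore
$$1-\ep-o(1)\le P\big(|\mathcal M|>e^{m/16}\big)+e^{-m/16}.$$
Neither $m$ nor $\mathcal M$ depends on $\ep$, so $|\mathcal M|>e^{m/16}$ a.a.s. By (\ref{eq:m}), part (ii) holds with $\gamma=\min\{\be,1/(160KD)\}$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Discussion}

The proof shows where pairs differ from triples. Fixing an allele shortens the clauses that it fails to satisfy. A shortened pair forces another allele, so near $c=1$ the effect spreads a long way. A shortened triple still has two literals, and is far less harmful than a unit clause while few loci are frozen. This is what closes the recursion in Lemma~\ref{lem:life}, and so produces the rigid fibers that lock the switches.

Theorem~\ref{thm:main} concerns the number of clusters and not their sizes. We have not shown that each cluster holds an exponentially small share of the viable genotypes, as \cite{ACO} does for large $k$. Nor have we shown that our clusters are far from {\em all} other clusters, rather than from each other. Both questions remain for $k=3$.

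We also do not know where, between the ranges of parts (i) and (ii), the number of clusters first becomes exponential. Cavity calculations for hypergraph bicoloring \cite{BDSZ} study atypical solutions in which every variable is frozen, and suggest that this can happen well before the typical solutions separate.

\end{document}
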